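# One real parameter per additional objective: the complexity of deciding when the robust alternative theorem holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong's alternative theorem gives a linear matrix inequality certificate for robust linear systems with compact spectrahedral uncertainty, provided that a certain cone is closed. We prove complexity lower bounds for any hypothesis that is both necessary and sufficient. For rational data, deciding whether the conclusion holds for $p$ given objectives is polynomial-time equivalent to deciding whether all members of a $(p-1)$-parameter affine family of semidefinite programs are feasible. The problem is equivalent to semidefinite feasibility for $p=1$, coNP-hard for $p=2$, and $\forall\mathbb R$-complete when $p$ varies. Both hardness results persist for every fixed rational spectrahedral uncertainty set other than a polytope, with data in a number field depending on the set. When the uncertainty set is part of the input, the closedness hypothesis obeys the same classification, with the number of variables in place of $p$.

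*Keywords:* Alternative theorem; Linear matrix inequality; Multiobjective optimization; Constraint qualification; Computational complexity

## 1. Introduction

We study the *robust linear inequality* system

$$x\in\mathbb R^n,\qquad a_j(u_j)^\top x\le b_j(u_j)\quad\forall u_j\in U_j,\quad j=1,\dots,q. \tag{SR}$$

Here $a_j(u)=a_j^0+\sum_{i=1}^s u^ia_j^i$ and $b_j(u)=b_j^0+\sum_{i=1}^s u^ib_j^i$, and each

$$U_j=\Big\{u\in\mathbb R^s\ \Big|\ A_j^0+\sum_{i=1}^s u^iA_j^i\succeq0\Big\}$$

is a nonempty compact spectrahedron (see [3] for background). An inequality is *certain* if $a_j$ and $b_j$ are constant. The solution set $X$ is always assumed nonempty. Put

$$C:=\operatorname{cone}\{(a_j(u),b_j(u))\mid u\in U_j,\ j=1,\dots,q\},\qquad \tilde C:=C+\mathbb R_+(0,1),$$

where cone denotes the convex conical hull.

Let $P$ be a $p\times n$ matrix of objectives, let $r\in\mathbb R^p$, and let $\Delta_p$ be the unit simplex. Consider two mutually exclusive statements:

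**(i)** $Px<r$ componentwise for some $x\in X$;

**(ii)** $-(P^\top\nu,\,r^\top\nu)\in\tilde C$ for some $\nu\in\Delta_p$.

By compactness, $C$ consists of the sums $\sum_j\sum_{i=0}^s\lambda_j^i(a_j^i,b_j^i)$ with $\lambda_j^0\ge0$ and $\sum_{i=0}^s\lambda_j^iA_j^i\succeq0$. Thus (ii) is a system of linear matrix inequalities (LMIs). Building on [5], Chuong [4, Theorem 2.1] showed that one of (i) and (ii) holds whenever $C$ is closed. This yields optimality conditions for

$$\min\{Px\mid x\in X\}, \tag{RP}$$

because $\bar x\in X$ is *weakly Pareto* precisely when (i) fails at $r=P\bar x$. See [6] for later conic versions.

We ask how far the closedness hypothesis can be weakened while remaining checkable. Call (RP) **exact** if (i) or (ii) holds for every $r$. Call it **Pareto-exact** if (ii) holds at $r=P\bar x$ for every weakly Pareto solution $\bar x$. A best possible hypothesis for the alternative theorem, or for the optimality conditions, must decide the corresponding property.

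Exactness for *all* objectives is classically equivalent to closedness of $\tilde C$ [7]. For linear images of the semidefinite cone, Pataki [16] placed closedness in NP $\cap$ coNP in the real number model; see also [9]. This covers (SR) when every $U_j$ is a disk. It does not cover general spectrahedra or a prescribed list of objectives. Hardness results are known for attainment in polynomial optimization [1], containment of projected polyhedra and spectrahedra [10], and several robust feasibility problems [17]. We know of no published classification of the two properties above. Extended duals [8,18] avoid qualifications by changing the certificate, whereas our question concerns (ii) itself.

In Section 2 we show that, for rational data, exactness with $p$ objectives is equivalent to feasibility of all members of a $(p-1)$-parameter family of LMIs. The same holds for closedness of $C$, with $n$ in place of $p$. In Section 3 we fix a rational spectrahedral uncertainty set. Exactness is automatic if this set is a polytope. Otherwise, over a suitable number field, it is $\forall\mathbb R$-complete. We also give a class with one uncertain inequality in which exactness is polynomial-time decidable for one objective and coNP-complete for two.

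## 2. Complexity of the robust alternative theorem

We use the Turing model. Data are rational unless stated otherwise, and inputs are promised to satisfy the standing assumptions on $U_j$ and $X$. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ consists of their complements. We write $\mathbb B$ and $\mathbb S$ for the Euclidean unit ball and sphere, and

$$\operatorname{Val}\Omega:=\{(c,\gamma)\mid c^\top z\le\gamma\ \ \forall z\in\Omega\}.$$

Separating $PX-r$ from the open negative orthant gives

$$\text{(i) fails}\iff -(P^\top\nu,r^\top\nu)\in\operatorname{Val}X\ \text{ for some }\nu\in\Delta_p. \tag{2.1}$$

The proof in [4] instead selects an objective for one feasible point and then uses it for all feasible points. Replacing that step by (2.1) repairs the argument without changing the theorem.

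A *parametric LMI with $d$ parameters* has the form

$$M(t,y)=M_0(y)+\sum_{i=1}^d t_iM_i(y)\succeq0,$$

where the $M_i$ are affine maps into symmetric matrices. Finite systems, including linear equations, are combined into one block-diagonal LMI. The *domain* of $M$ is

$$\operatorname{dom}M:=\{t\in\mathbb R^d\mid M(t,y)\succeq0\text{ for some }y\}.$$

**Theorem 2.1** (*Classification*). *For every $d\ge0$, the following problems are equivalent under polynomial-time many-one reductions. The reductions remain polynomial when $d$ is part of the input.*

- (P1) *Given a parametric LMI with $d$ parameters, is its domain $\mathbb R^d$?*
- (P2) *Given* (RP) *with $p=d+1$, is it exact?*
- (P3) *Given* (RP) *with $p=d+1$, is it Pareto-exact?*
- (P4) *Given* (SR) *with $n=d+1$, is $C$ closed?*
- (P5) *Given a nonempty projected spectrahedron $T\subset\mathbb R^{d+1}$, is it closed?*

*The equivalence persists if* (P2)–(P4) *are restricted to $q=1$, $X=\mathbb B$ and $P=-I$, and* (P5) *to $\operatorname{cl}T=\mathbb B$. All five problems belong to $\forall\mathbb R$.*

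The proof uses the exact duality theorem of [18].

**Lemma 2.2** (*Ramana*). *Suppose that $Y=\{y\in\mathbb R^k\mid Q_0-\sum_i y_iQ_i\succeq0\}$ is nonempty. Then $(c,\gamma)\in\operatorname{Val}Y$ if and only if there are symmetric matrices $S\succeq0,S_1,\dots,S_k$ and square matrices $W_0=0,W_1,\dots,W_k$ such that*

$$\begin{pmatrix}I&W_l^\top\\W_l&S_l\end{pmatrix}\succeq0,\qquad\langle Q_i,S_l+W_{l-1}\rangle=0\qquad(0\le i\le k,\ 1\le l\le k),$$

$$\langle Q_i,S+W_k\rangle=c_i\quad(1\le i\le k),\qquad\langle Q_0,S+W_k\rangle\le\gamma.$$

Call a family of sets *represented* if it is given as $\Omega_t=\{z\mid\exists y:\ M(t,(z,y))\succeq0\}$ for a parametric LMI $M$. Each $\Omega_t$ is then convex.

**Lemma 2.3.** *The following can be constructed in polynomial time.*

(a) *From a represented family $\Omega_t$, a represented family that equals $\operatorname{Val}\Omega_t$ whenever $\Omega_t\ne\emptyset$.*

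(b) *From given domains, parametric LMIs for their complements, intersection and union.*

(c) *From represented families $I_t\subset J_t\subset\mathbb R$ with every $J_t$ closed, a parametric LMI with domain $\{t\mid I_t=J_t\}$.*

**Proof.** (a) Apply Lemma 2.2, giving the auxiliary variables coefficient zero in $c$. The $Q_i$ are affine in $t$. Hence the resulting system is affine in $t$ and, for fixed $t$, jointly affine in $c,\gamma$ and the matrix variables.

(b) Intersections are formed with separate variables. Let $\hat M(t,y_0,y)$ be the homogenization of $M$ in $y$. The LMI $\hat M\succeq0$ always has the zero solution. Moreover, $t\notin\operatorname{dom}M$ precisely when all its solutions satisfy $y_0\le0$. Thus (a) gives complements, and unions follow.

(c) We have $I_t=J_t$ if and only if either $J_t=\emptyset$, or $I_t\neq\emptyset$ and, for each $\epsilon\in\{1,-1\}$, at least one of the following holds:

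- no $\gamma$ satisfies $(\epsilon,\gamma)\in\operatorname{Val}I_t$;
- some $\tau\in I_t$ satisfies $(\epsilon,\epsilon\tau)\in\operatorname{Val}J_t$.

Indeed, these conditions say that in each direction $I_t$ is unbounded or contains the endpoint of $J_t$. By (a), this is a fixed Boolean combination of domains, so (b) applies. $\square$

The next lemma places an arbitrary domain on a Pareto front. It uses the following fact, which Netzer [14, Proposition 2.6] employed to represent non-closed sets:

$$\exists\rho:\ \begin{pmatrix}G&R\\R^\top&\rho I\end{pmatrix}\succeq0\iff G\succeq0\ \text{ and }\ \ker G\subset\ker R^\top. \tag{2.2}$$

**Lemma 2.4** (*Realization*). *From a parametric LMI $M$ with $n\ge1$ parameters, one can construct in polynomial time a system* (SR) *with $q=1$, $X=\mathbb B\subset\mathbb R^n$ and*

$$C=\tilde C=\operatorname{cone}(T\times\{1\}),\qquad T:=\operatorname{int}\mathbb B\cup(\mathbb S\cap\operatorname{dom}M).$$

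*For $P=-I$, the weakly Pareto set is $\mathbb S\cap\mathbb R^n_+$. For $\bar x$ in this set,* (ii) *holds at $r=P\bar x$ if and only if $\bar x\in\operatorname{dom}M$.*

**Proof.** Let $\hat M_i(\lambda,y)$ be the linear map with $\hat M_i(1,y)=M_i(y)$. Take $u=(\lambda,a,y,Z,\rho)$, where $a\in\mathbb R^n$ and $Z$ is symmetric of the same order as $M$. Set

$$G=\begin{pmatrix}\lambda&a^\top\\a&\lambda I\end{pmatrix}.$$

Let $R$ be the matrix whose $n+1$ rows list the entries of

$$Z-\hat M_0(\lambda,y),\quad\hat M_1(\lambda,y),\quad\dots,\quad\hat M_n(\lambda,y).$$

Define $U_1$ by $\|u\|\le1$, $Z\succeq0$ and the LMI in (2.2). This is a nonempty compact spectrahedron. The robust inequality is $a^\top x\le\lambda$ for all $u\in U_1$.

All conditions except $\|u\|\le1$ are homogeneous, so that bound can be ignored when computing $C$. The condition $G\succeq0$ means $\|a\|\le\lambda$. It therefore suffices to consider $\lambda=1$.

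If $\|a\|<1$, then $G\succ0$, and (2.2) gives $(a,1)\in C$. If $\|a\|=1$, then $\ker G$ is spanned by $(1,-a)$, and the kernel condition reads $Z=M(a,y)$. In this case $(a,1)\in C$ exactly when $a\in\operatorname{dom}M$. This proves the formula for $C$. It follows that $X=\mathbb B$, and $\tilde C=C$ because $(0,1)\in C$.

By (2.1), the weakly Pareto solutions are the points $\nu/\|\nu\|$ with $\nu\in\Delta_n$. At such a point $\bar x$, statement (ii) asks for $(\nu,\nu^\top\bar x)\in C$. This requires $\|\nu\|\le\nu^\top\bar x$, so $\nu$ is a positive multiple of $\bar x$. Hence (ii) is equivalent to $\bar x\in T$. $\square$

**Proof of Theorem 2.1.**

[**(P1) reduces to (P2)–(P5)**] Let $M$ have $d$ parameters, and put $n=d+1$. Lemma 2.3 gives a parametric LMI $N$ with $\operatorname{dom}N=\mathbb R^d\setminus\operatorname{dom}M$. The map

$$\vartheta(a):=\Big(\frac{a_i}{a_n}-\frac{a_n}{a_i}\Big)_{i=1}^d$$

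sends $\{a\in\mathbb S\mid a>0\}$ onto $\mathbb R^d$. The set $\{a>0\mid\vartheta(a)\in\operatorname{dom}N\}$ is the domain of the following system in $y$, scalars $g_l$ and symmetric matrices $V_i,W_i$:

$$a_lg_l=1,\quad g_l\ge0\quad(l\le n),\qquad a_nV_i=a_iN_i(y),\quad a_iW_i=a_nN_i(y)\quad(i\le d),$$

$$N_0(y)+\sum_{i=1}^d(V_i-W_i)\succeq0.$$

Take the complement of this domain and apply Lemma 2.4. Its proof also presents $T$ as a projected spectrahedron.

If $\operatorname{dom}M=\mathbb R^d$, then $T=\mathbb B$ and $C=\operatorname{Val}X$. By (2.1), all four questions have answer yes. Otherwise $T$ misses a positive unit vector, which is a weakly Pareto solution without a certificate. All four answers are then no.

[**(P2)–(P5) reduce to (P1)**] The cones $C$ and $\tilde C$ are represented. By Lemma 2.3(a), so are

$$X=\{x\mid((x,-1),0)\in\operatorname{Val}C\}$$

and $\operatorname{Val}X$. So is the closure of any nonempty represented set $\Omega$, since

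$$\operatorname{cl}\Omega=\{z\mid((z,-1),0)\in\operatorname{Val}\operatorname{Val}\Omega\}.$$

For (P2), write $r=(t,0)+\tau\mathbf 1$ with $t\in\mathbb R^{p-1}$, and set

$$I_t:=\{\tau\mid\text{(ii) holds}\},\qquad J_t:=\{\tau\mid\text{(i) fails}\}.$$

On $\Delta_p$ we have $r^\top\nu=(t,0)^\top\nu+\tau$. Together with (2.1), this shows that both families are represented. Also $I_t\subset J_t$, and $J_t$ is closed because (i) is an open condition on $r$. Exactness means $I_t=J_t$ for all $t$, so Lemma 2.3(c) gives the reduction.

For (P3), intersect both families with $\{\tau\mid(t,0)+\tau\mathbf 1\in PX\}$. The larger set then has at most one point, and the same argument applies.

For (P5), compare the fibers of $T$ and $\operatorname{cl}T$ over $t\in\mathbb R^d$.

For (P4), compare $\{b\mid(a,b)\in C\}$ with $\{b\mid(a,b)\in\operatorname{cl}C\}$. By homogeneity, it suffices to do this for $a=0$ and on the $2n$ hyperplanes $a_i=\pm1$. Parametrize each hyperplane by $t\in\mathbb R^{n-1}$ and intersect the $2n+1$ resulting domains.

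Finally, a negative answer to (P1) means that $N(t,y)=HH^\top$ for some real $t,y,H$. This proves membership in $\forall\mathbb R$. $\square$

**Example 2.5.** Let $n\ge2$, and apply Lemma 2.4 to the equation $\sum_{i<n}(a_i-a_n)y_i=1$. Exactly one weakly Pareto solution, $\mathbf 1/\sqrt n$, has no certificate. By (2.1), every proper nonempty subfamily of the $n$ objectives is exact, since its weights cannot be proportional to $\mathbf 1$. Thus exactness cannot be checked on subfamilies of bounded size.

## 3. Applications to robust multiobjective optimization

Lemma 2.4 encodes the instance in the uncertainty set. We now fix that set and show that exactness remains hard unless the set is a polytope.

**Theorem 3.1** (*Dichotomy*). *Fix a nonempty compact spectrahedron $U\subset\mathbb R^s$ with rational data, and consider problems* (RP) *with all $U_j=U$.*

(a) *If $U$ is a polytope, every such problem is exact.*

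(b) *Otherwise there is a real number field $F$, depending only on $U$, such that deciding exactness and deciding Pareto-exactness are both $\forall\mathbb R$-complete for data in $F$, with $p$ part of the input. For the Euclidean unit ball with $s\ge2$, one can take $F=\mathbb Q$.*

We need Mirkil's theorem [13] (see also [11]): a finite-dimensional closed convex cone is polyhedral if all its linear images in $\mathbb R^2$ are closed.

**Lemma 3.2.** *If the set $U$ in Theorem 3.1 is not a polytope, there are affine functions $\alpha,\beta$ with real algebraic coefficients such that $\Gamma:=\operatorname{cone}\{(\alpha(u),\beta(u))\mid u\in U\}$ satisfies*

$$\Gamma\subset\mathbb R\times\mathbb R_+,\qquad(1,0)\in\operatorname{cl}\Gamma\setminus\Gamma.$$

*In particular, $(1,\delta)\in\Gamma$ implies $\delta>0$, and this membership holds for some arbitrarily small $\delta$.*

**Proof.** The cone $K:=\operatorname{cone}(\{1\}\times U)$ is closed and not polyhedral, so it has a non-closed image in $\mathbb R^2$. A missing point of the closure is nonzero and lies on a supporting line through the origin. A change of coordinates gives the stated position. The suitable coefficient vectors form a nonempty semialgebraic set defined over $\mathbb Q$, which therefore contains an algebraic point. $\square$

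For the unit ball, take $\alpha(u)=u^1$ and $\beta(u)=1+u^2$, where the superscripts are coordinate indices.

**Proof of Theorem 3.1.** In case (a), $\tilde C$ is finitely generated and equals $\operatorname{Val}X$ by Farkas' lemma. Apply (2.1).

In case (b), let $F$ be generated by the coefficients of $\alpha,\beta$. For membership in $\forall\mathbb R$, treat a fixed $\mathbb Q$-basis of $F$ as additional parameters in the proof of Theorem 2.1. The data are affine in these parameters, and their algebraic values can be specified by a fixed existential formula.

For hardness, recall that deciding whether rational polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete [19]. Express the ball constraint as a sphere equation with one slack variable, and rescale. We obtain polynomials $f_j(\theta)$, not all zero, whose real common zeros lie in $[0,1]^d$.

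Write $f_j(\theta)=\hat\theta^\top Q_j\hat\theta$ with $\hat\theta=(1,\theta)$. Consider the equations

$$g=\sum_j\mu_jQ_j\hat\theta,\qquad y_0=\hat\theta^\top g$$

in the unknown $y=(y_0,\mu,g)=:(y_0,\dots,y_e)$. They have the form $E(\theta)y=0$, where $E(\theta)=E_0+\sum_i\theta_iE_i$. They admit a solution with $y_0>0$ exactly when $\theta$ is not a common zero.

*Step 1: the system.* By Straszewicz's theorem, $U$ has infinitely many exposed points. They form a semialgebraic set, so one of its coordinate projections contains an interval. Hence there is a rational linear form $\chi$ on $\mathbb R^{s+1}$ such that $\chi(1,u)$ takes every value in $[0,1]$ at exposed points of $U$.

Put $q=d+2d(e+1)+1$ and $\mathcal K=K^{q-1}\times\Gamma$. Let $V$ be the rational subspace of all tuples

$$\Lambda=\Big(\ (\lambda,u_i)_{i},\quad\big((\lambda,u_i)\pm(y_k,v_{ik})\big)_{i,k},\quad(\lambda,y_0)\ \Big),$$

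where $1\le i\le d$, $0\le k\le e$ and $u_i,v_{ik}\in\mathbb R^s$, that satisfy

$$E_0y+\sum_{i=1}^dE_iz_i=0,\qquad z_i:=\big(\chi(y_k,v_{ik})\big)_{k=0}^e. \tag{3.1}$$

The paired blocks linearize products, as in lift-and-project relaxations [12].

Write $u=(u_1,\dots,u_d)$ and $p=ds+1$. Choose a rational $\kappa>0$ with $U\subset[-\kappa,\kappa]^s$. Let $\nu(\lambda,u)\in\mathbb R^p$ have first $ds$ coordinates $(\kappa\lambda+u_i^h)/(2\kappa ds)$ and coordinate sum $\lambda$. This is a linear bijection, and $\nu(1,u)\in\Delta_p$ for $u\in U^d$.

Choose a rational linear map $L^0$ with $\langle\Lambda,L^0\xi\rangle=\nu(\lambda,u)^\top\xi$ for all $\Lambda\in V$. The decision variable is $x=(\xi,\eta)\in\mathbb R^p\times V^\perp$, and the objectives are $Px=\xi$. Denote the blocks of $L^0\xi+\eta$ by $L_j(x)$. The robust inequalities are

$$\langle(1,\omega),L_j(x)\rangle\ge0\quad(j<q),\qquad\langle(\alpha(\omega),\beta(\omega)),L_q(x)\rangle\ge0\qquad\forall\omega\in U.$$

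The construction takes polynomial time, and $0\in X$.

*Step 2: the certificates.* Statement (ii) asks for an identity

$$\nu^\top(\xi-r)=\langle\Lambda,L^0\xi+\eta\rangle+\delta$$

in $(\xi,\eta)$, with $\nu\in\Delta_p$, $\Lambda\in\mathcal K$ and $\delta\ge0$. Comparing coefficients gives $\Lambda\in V$, $\lambda=1$ and $\nu=\nu(1,u)$. Let $T\subset U^d$ be the set of those $u$ that occur in some $\Lambda\in V\cap\mathcal K$ with $\lambda=1$. Then

$$\text{(ii) holds}\iff\nu(1,u)^\top r\le0\ \text{ for some }u\in T. \tag{3.2}$$

Call $u\in U^d$ *good* if $\theta=(\chi(1,u_i))_i$ is not a common zero.

Every good $u$ lies in $T$. To see this, take $E(\theta)y=0$ with $y_0>0$. By Lemma 3.2, we can scale $y$ so that all $|y_k|\le1$ and $(1,y_0)\in\Gamma$. Put $v_{ik}=y_ku_i$. The paired blocks become $(1\pm y_k)(1,u_i)\in K$, and $z_i=\theta_iy$ verifies (3.1).

Conversely, suppose that $u\in T$ and every $u_i$ is an extreme point of $U$. Each pair of blocks sums to a vector on the extreme ray through $(1,u_i)$. Thus $(y_k,v_{ik})=y_k(1,u_i)$, and (3.1) becomes $E(\theta)y=0$. Since $(1,y_0)\in\Gamma$, we have $y_0>0$. Hence $u$ is good.

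*Step 3: the objective values.* We claim that

$$PX=\{\xi\mid\nu(1,u)^\top\xi\ge0\ \ \forall u\in U^d\}. \tag{3.3}$$

For $\xi\in PX$, the inequality holds at every $u\in T$. The good points are dense in the convex set $U^d$, because some $f_j(\chi(1,u_1),\dots,\chi(1,u_d))$ does not vanish identically there. This proves one inclusion.

For the other, an affine function that is nonnegative on $U^d$ can be written as $\sum_i\ell_i(u_i)$, with each $\ell_i$ affine and nonnegative on $U$. Do this for $\nu(1,u)^\top\xi$. Let $L$ have the coefficient vectors of the $\ell_i$ as its first $d$ blocks, and zeros elsewhere. Then $\eta=L-L^0\xi$ belongs to $V^\perp$, and $(\xi,\eta)\in X$.

Since $\nu(1,u)\in\Delta_p$, equation (3.3) gives

$$\text{(i) fails}\iff\nu(1,u)^\top r\le0\ \text{ for some }u\in U^d. \tag{3.4}$$

Indeed, if all these values are positive, compactness gives $r-\delta\mathbf 1\in PX$ for small $\delta>0$. The converse is immediate.

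*Step 4: conclusion.* If the $f_j$ have no common zero, then $T=U^d$. By (3.2) and (3.4), the problem is exact.

If $\theta$ is a common zero, choose exposed points $u_i^*$ with $\chi(1,u_i^*)=\theta_i$. Step 2 shows that $u^*\notin T$. Choose affine functions $\ell_i\ge0$ on $U$ that vanish there only at $u_i^*$, and define $r$ by $\nu(1,u)^\top r=\sum_i\ell_i(u_i)$. By (3.3) and (3.4), $r$ is the value of a weakly Pareto solution. By (3.2), it has no certificate. The problem is therefore neither Pareto-exact nor exact. $\square$

The next result isolates the jump from one objective to two, in a class where every individual test is a linear program. With $\alpha,\beta$ as in Lemma 3.2, fix the following inequalities in one variable $w$:

$$\alpha(u)w\le\beta(u)\quad\forall u\in U,\qquad-w\le0,\qquad0\cdot w\le1. \tag{3.5}$$

**Theorem 3.3** (*Two objectives*). *Let $U$ be as in Theorem 3.1(b). Consider feasible systems consisting of* (3.5) *and finitely many certain rational inequalities in $x=(w,x')$. The input consists of these rational inequalities and a rational matrix $P$.*

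(a) *Closedness of $C$ is decidable in polynomial time, as are* (i) *and* (ii) *for a given rational $r$.*

(b) *For $p=1$, exactness and Pareto-exactness are decidable in polynomial time.*

(c) *For every fixed $p\ge2$, both properties are coNP-complete.*

**Proof.** By Lemma 3.2, the coefficient vectors in (3.5) generate the cone

$$\{(c,\gamma)\mid\gamma>0\}\cup\{(c,0)\mid c\le0\}.$$

In particular, (3.5) says that $w=0$. Let $X^+$ be the polyhedron obtained by deleting the uncertain inequality, so that $X=X^+\cap\{w=0\}$. The certain inequalities generate $\operatorname{Val}X^+$. Adding arbitrary multiples of the equation $w=0$ gives $\operatorname{Val}X$. Consequently,

$$C=\tilde C=\operatorname{Val}X^+\ \cup\ \Big\{(c,\gamma)\ \Big|\ \sup_{x\in X}c^\top x<\gamma\Big\}. \tag{3.6}$$

If $X^+=X$, this cone is closed. Otherwise the inequality $w\le0$ belongs to $\operatorname{cl}C\setminus C$.

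Define the polyhedra $D=PX+\mathbb R^p_+$ and $D^+=PX^++\mathbb R^p_+$. Statement (i) means $r\in\operatorname{int}D$. By (3.6) and separation, (ii) means that $r\notin\operatorname{int}D^+$ or $r\notin D$. This proves (a). It also shows that the alternative fails exactly on

$$\operatorname{bd}D\cap\operatorname{int}D^+. \tag{3.7}$$

If $D\ne D^+$, a segment from $\operatorname{int}D$ to $D^+\setminus D$ meets this set. Hence exactness is equivalent to $D=D^+$. For $p=1$, this is a comparison of two linear programs. Finite optimal values are attained, so Pareto-exactness is the same condition. This proves (b).

[**Membership in coNP**] The polyhedron $D$ is described by inequalities that each have polynomial encoding length [20, Chapter 10]. Thus $D\ne D^+$ has a polynomial-size witness $x^+\in X^+$ with $Px^+\notin D$.

Every weakly Pareto solution lies in a face $\Phi$ of $X$ consisting of weakly Pareto solutions. By (3.7), Pareto-exactness fails precisely when, for some such face, the system

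$$x\in\Phi,\qquad x^+\in X^+,\qquad Px^+<Px$$

is solvable. It then has a polynomial-size solution. Both kinds of witness can be checked by linear programming.

[**Hardness**] Repeating an objective does not affect either criterion, so take $p=2$. We use a polytope that touches a parabola exactly when a formula is satisfiable, an idea of Pardalos and Vavasis [15]. We combine it with the tent-map approximation of the square function (cf. [21]).

For integers $B\ge2$ and $N\ge1$, define

$$Q(B,N):=\{(t_0,\dots,t_N)\in[0,1]^{N+1}\mid t_i\le Bt_{i-1},\ t_i\le B(1-t_{i-1}),\ 1\le i\le N\},$$

$$\tau:=t_0-(B-1)\sum_{i=1}^NB^{-2i}t_i,\qquad\sigma_i:=(Bt_{i-1}-t_i)(B-Bt_{i-1}-t_i).$$

On this polytope, $\sigma_i\ge0$. Iterating the identity $B^2t_{i-1}(1-t_{i-1})=\sigma_i+(B-1)t_i+t_i(1-t_i)$ gives

$$\tau-t_0^2=\sum_{i=1}^NB^{-2i}\sigma_i+B^{-2N}t_N(1-t_N)\ge0. \tag{3.8}$$

Let $\varphi$ be a CNF formula in $k$ variables with three literals per clause, and put $\varepsilon=25^{-k}/32$. Give variable $i$ the value $t_{i-1}$ and its negation the value $1-t_{i-1}$. Let $Q_1$ consist of the points of $Q(5,k)$ at which the literal values of each clause sum to at least $4/5$. It contains the point with all coordinates $1/2$.

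Suppose that $\varphi$ has a satisfying assignment. Set $t_k=1$ and, working backwards, put $t_{i-1}=1-t_i/5$ if variable $i$ is true and $t_{i-1}=t_i/5$ otherwise. This gives a point of $Q_1$ with $t_0>0$ and $\tau=t_0^2$.

Suppose that $\varphi$ is unsatisfiable. Every point of $Q_1$ then has $t_{i-1}\in(1/4,3/4)$ for some $1\le i\le k$. Otherwise rounding would give an assignment whose violated clause has literal sum at most $3/4$. For that index, $\sigma_i\ge1/16$. Hence $\tau\ge t_0^2+2\varepsilon$ throughout $Q_1$.

Now let $Q_0=Q(2,3k+3)$. Using the function $\tau$ belonging to each polytope, put

$$Y_0=\{(-t_0,\tau+\varepsilon)\mid t\in Q_0\},\qquad Y_1=\{(-t_0,\tau)\mid t\in Q_1\}.$$

For $z\in[0,1]$, let $h(z)$ be the least second coordinate of a point of $Y_0$ with first coordinate $-z$. Applying (3.8), with $t_i=2\min\{t_{i-1},1-t_{i-1}\}$ for the upper bound, we obtain

$$z^2+\varepsilon\le h(z)\le z^2+2\varepsilon.$$

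The function $h$ is convex and $h(0)=\varepsilon$, so it is nondecreasing.

Following [2], impose the certain linear constraints

$$0\le w\le1,\qquad v\in(1-w)Q_0,\qquad v'\in wQ_1,$$

$$\xi=\big(-v_0-v'_0,\ \tau(v)+\tau(v')+(1-w)\varepsilon\big),$$

and take $Px=\xi$. Then $PX=Y_0$ and $PX^+=\operatorname{conv}(Y_0\cup Y_1)$.

If $\varphi$ is unsatisfiable, then $Y_1\subset D$. Hence $D^+=D$, and the problem is exact.

If $\varphi$ is satisfiable, $Y_1$ contains a point $(-z_*,z_*^2)$ with $z_*>0$. Choose $0\le z<z_*$ with $z^2+\varepsilon>z_*^2$. Since $h$ is nondecreasing, $(-z,h(z))$ is the value of a weakly Pareto solution. It is strictly dominated by $(-z_*,z_*^2)$, so it lies in the set (3.7). The problem is not Pareto-exact. $\square$

**Corollary 3.4.** *Each of* (P1)–(P5) *is equivalent to semidefinite feasibility for $d=0$, coNP-hard for every fixed $d\ge1$, and $\forall\mathbb R$-complete when $d$ is part of the input. In particular, closedness of $C$ is $\forall\mathbb R$-complete even for one robust inequality whose solution set is the unit ball. It is coNP-hard when that set is the unit disk.*

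**Proof.** For $d=0$, problem (P1) is semidefinite feasibility. Take $U$ to be the unit disk in Theorems 3.1 and 3.3, so that all data are rational, and apply Theorem 2.1. $\square$

**Remark 3.5.** Suppose that a hypothesis equivalent to exactness, Pareto-exactness or closedness of $C$ could be tested on all rational instances in polynomial time with an oracle for exact semidefinite feasibility. By Lemma 2.3(b), both positive and negative oracle answers have existential real certificates of polynomial size. Guessing a computation together with these certificates would give $\forall\mathbb R\subset\exists\mathbb R$, and hence $\exists\mathbb R=\forall\mathbb R$. Unless these classes coincide, no such test exists, although each instance of (ii) is a single semidefinite feasibility problem. For fixed $d\ge1$, we do not determine whether (P1)–(P5) are complete for a standard complexity class.
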